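\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,pifont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{table}{section}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{example}[theorem]{Example}

\title{Short Lists of Cycles for the Supported Solutions of Bi-Objective Integer Network Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
Decision-space methods for the bi-objective minimum cost integer flow problem move along a nondominated face by searching for a new cycle at every flow. This paper asks whether a short list of cycles, chosen once for the face, can replace that search. The answer is yes for almost all supported flows and no for all of them. For every network and every $\eta>0$, a list of size polynomial in the number $m$ of arcs and in $1/\eta$ offers an improving cycle at all but an $\eta$-fraction of the flows, for every cost vector. In contrast, there are unit capacity instances in which a list serving every non-optimal flow needs $2^{\Omega(m^{1/5})}$ elements, even if it is tailored to the instance. The positive result also implies that a unit capacity network with $N$ flows has a residual graph with $\Omega(\log N/\log m)$ arc-disjoint cycles, which is best possible.
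\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=(V,A)$ be a connected directed graph with $n$ nodes and $m$ arcs, numbered $1,\dots,m$. Parallel arcs are allowed, loops are not. Given finite integer capacity bounds $l,u$, integer balances $b$, and cost vectors $c^1,c^2$, the \emph{bi-objective minimum cost integer flow problem} is
\begin{equation}\tag{BMCIF}
\begin{array}{rll}
\min & \bigl(c^1(f),c^2(f)\bigr)\\[3pt]
\text{s.t.} & \displaystyle\sum_{a\text{ leaves }i}f_a-\sum_{a\text{ enters }i}f_a=b_i\quad & i\in V,\\[12pt]
& l_a\le f_a\le u_a,\quad f_a\in\Z & a\in A,
\end{array}
\end{equation}
where $c(f)\coloneqq\sum_a c_af_a$ for a cost vector $c$. Feasible solutions are called \emph{flows}. We write $\X$ for the set of flows and assume $N\coloneqq|\X|\ge1$. The network has \emph{unit capacities} if $l_a=0$ and $u_a=1$ for all $a$.

A flow is \emph{supported} if it minimizes $\lambda_1c^1+\lambda_2c^2$ for some $\lambda_1,\lambda_2>0$, and its image is then a \emph{supported nondominated vector}. The minimizers for one weight vector map to one \emph{nondominated face}, a segment in the outcome space. By complementary slackness they are exactly the flows of the \emph{reduced network}, in which every arc of non-zero reduced cost is fixed \citep{KSS22}. On the face, $c^2$ is a decreasing affine function of $c^1$. Conversely, every network with a cost vector $c$ occurs in this way, for the objectives $(c,-c)$. A face is therefore described by a network with a single cost vector.

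\citet{KS23} use cycles on such a face in two ways. Their adjusted algorithm searches the residual graph of the current flow for a cycle that changes the outcome vector, in time $\mathcal O(n^3)$ per branch. They identify this search as a reason for its poor performance in their experiments. Their compact formulation of the $\varepsilon$-constraint scalarization instead fixes the $m-n+1$ cycles induced by one spanning tree and writes every flow as an initial flow plus an integer combination of them. However, it may be impossible to add any single induced cycle to a given flow without violating a capacity bound. Comparing the two methods leads to the following question.

\begin{quote}
\emph{Does every face have a list of polynomially many cycles such that, at every supported flow, a listed cycle gives a feasible step towards the end of the face?}
\end{quote}

The step is not required to reach the \emph{next} supported nondominated vector, which is $\mathbf{NP}$-hard to find \citep[Theorem~3.16]{KS23}. Some improving cycle can always be found in polynomial time, so computational hardness is no obstacle. Indeed, the induced cycles suffice for the subset sum network on which that hardness result rests (Example~\ref{ex:path}).

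The paper answers the question as follows.
\begin{enumerate}
\item \emph{Polynomial lists serve almost all flows.} A list of at most $16m^2n^8/\eta^8$ cycles fails on at most $\eta N$ flows. The list does not depend on the costs, and the bound does not depend on the capacities (Theorem~\ref{thm:uniform}). A polynomial list also works simultaneously for a family of distributions that sweeps the face from one end to the other (Theorem~\ref{thm:sweep}).
\item \emph{Polynomial lists cannot serve all flows.} There are instances with unit capacities and polynomially bounded costs that require $2^{\Omega(m^{1/5})}$ elements, even if arbitrary circulations may be listed (Theorem~\ref{thm:lower}). The bound is unconditional. It carries over to the assignment problem and to lists that merely connect the feasible set of the compact formulation.
\item \emph{Many flows force many disjoint cycles.} In every network with $N\ge2$, one cycle can be added to an inverse polynomial fraction of all flows. For unit capacities, some flow therefore admits $\Omega(\log N/\log m)$ arc-disjoint cycles, and this is tight (Theorems~\ref{thm:popular} and~\ref{thm:cube}).
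\end{enumerate}

Section~\ref{sec:testsets} makes the question precise and reviews earlier work. Section~\ref{sec:upper} contains the positive results and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} lists open problems.

\section{An Introduction to Test Sets}\label{sec:testsets}

A \emph{move} is a non-zero integer circulation $z\in\Z^A$, with entries of either sign. It is \emph{available} at $f\in\X$ if $f+z\in\X$. A \emph{cycle} is the signed incidence vector of a simple cycle of the underlying undirected graph, traversed in one of its two directions. A \emph{list} is a finite set of moves.

Given a cost vector $c$, we write $f\prec g$ if $(c(f),f_1,\dots,f_m)$ is lexicographically smaller than $(c(g),g_1,\dots,g_m)$. A move $z$ is \emph{improving} if $z\prec0$, so exactly one of $z$ and $-z$ is improving. Let $f^*$ be the smallest flow with respect to $\prec$.

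\begin{definition}
A flow $f\ne f^*$ is a \emph{trap} of a list $\LL$ if no improving move of $\LL$ is available at $f$. A list without traps is a \emph{test set} for the instance.
\end{definition}

Moves of cost zero have to be admitted for the question to be meaningful. Suppose one unit of flow chooses between two chains of different cost, each consisting of $k$ pairs of equally expensive parallel arcs. Then each of the $2^k$ paths through the expensive chain needs its own move to decrease $c$ strictly. Our lower bound does not use this effect and holds for every tie-breaking rule.

\begin{example}\label{ex:path}
Send one unit of flow from $s$ to $t$ in an acyclic unit capacity network in which all nodes are reachable from $s$. Take the tree of shortest paths from $s$ with respect to $\prec$. A non-optimal $s$-$t$ path has a first non-tree arc $(i,j)$. Replacing its part up to $j$ by the tree path to $j$ is feasible and improving, and this move is the cycle induced by $(i,j)$. Hence $m-n+1$ induced cycles form a test set.
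\end{example}

Test sets go back to \citet{Gra75} and are closely related to Gr\"obner bases \citep{Tho95}. In this theory one set serves all right-hand sides, or all right-hand sides below a given one \citep{TW97}. A list that serves all capacities and balances must contain the improving orientation of every cycle, since the other arcs can be given capacity zero. That argument says nothing about a single instance. The same is true of the exponential lower bound of \citet{SWB76} for the travelling salesman problem, where the neighborhood may not depend on the costs. Lists that connect the feasible set are the Markov bases of \citet{DS98}; see \citet{McV21} for the question of when a lattice basis, such as the induced cycles, already has this property.

We are not aware of a superpolynomial lower bound for test sets of a single flow instance, nor of a general polynomial bound for almost all flows. Table~\ref{tab:results} summarizes the situation.

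\begin{table}[htb]\centering\small
\caption{Existence of lists of polynomial size, for fixed $0<\eta<1/2$.}\label{tab:results}
\begin{tabular}{lcc}
\toprule
the list must serve & no traps & at most $\eta N$ traps\\
\midrule
all capacities and balances on a given graph & \xmark\ (folklore) & \xmark\ (folklore)\\
one acyclic shortest path instance & \cmark\ (folklore) & \cmark\ (folklore)\\
one arbitrary instance & \xmark\ (Theorem~\ref{thm:lower}) & \cmark\ (Theorem~\ref{thm:uniform})\\
\bottomrule
\end{tabular}
\end{table}

\section{Polynomial Lists for Almost All Supported Flows}\label{sec:upper}

The list is built from walks that occur frequently in the difference of two random flows. As in the Moore bound for the girth of a graph, a cycle is obtained from two walks with the same ends. To force such a coincidence we count vectors that violate the balances at two nodes, in the spirit of the near-perfect matchings of \citet{JS89}.

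\subsection{Preliminaries}

For $z,z'\in\Z^A$ we write $z\sqsubseteq z'$ if $z_az'_a\ge0$ and $|z_a|\le|z'_a|$ for all $a$. The following facts are standard.

\begin{property}[see \citealt{AMO93}]\label{prop:conformal}
Let $f,g\in\X$. If $z\sqsubseteq g-f$, then $f+z$ and $g-z$ satisfy the capacity bounds. Moreover, $g-f$ is a sum of cycles $C\sqsubseteq g-f$. In particular, an improving cycle is available at every flow other than $f^*$.
\end{property}

For $i,j\in V$, let $\X_{ij}$ be the set of integer vectors between $l$ and $u$ with balances $b+e_i-e_j$, where $e_i$ is the $i$-th unit vector. Thus $\X_{ii}=\X$. For $\theta\in\R^A$ we give each $h\in\Z^A$ the weight
\begin{equation}\label{eq:mu}
\mu(h)\coloneqq\frac{\exp(\theta^\top h)}{\sum_{f\in\X}\exp(\theta^\top f)},
\end{equation}
and extend $\mu$ additively to sets. On $\X$ this is a probability distribution, which is uniform for $\theta=0$.

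We use the theory of Lorentzian polynomials only through the next statement. The \emph{normalization} of a homogeneous polynomial $\sum_\alpha\gamma_\alpha\xi^\alpha$ is $\sum_\alpha\gamma_\alpha\xi^\alpha/\alpha!$. Non-negative multiples of powers of linear forms with non-negative coefficients are Lorentzian.

\begin{theorem}[{\citealt[Corollary~3.8 and Proposition~4.4]{BH20}}]\label{thm:BH}
If two polynomials have Lorentzian normalizations, then so does their product. If $\sum_\alpha\gamma_\alpha\xi^\alpha$ has a Lorentzian normalization, then $\gamma_{\alpha+e_i-e_j}\,\gamma_{\alpha-e_i+e_j}\le\gamma_\alpha^2$ for all $\alpha,i,j$.
\end{theorem}

The following consequence is obtained as for Kostant partition functions in \citet{HMMS22}; the same polynomial is used for contingency tables by \citet{BLP23}.

\begin{lemma}\label{lem:logconcave}
For all $i,j\in V$ we have $\mu(\X_{ij})\,\mu(\X_{ji})\le1$.
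\end{lemma}

\begin{proof}
After a translation we may assume $l=0$. Consider
\[
\prod_{a=(v,w)\in A}\ \sum_{t=0}^{u_a}\exp(\theta_at)\,\xi_v^{\,t}\,\xi_w^{\,u_a-t}=\sum_\alpha\gamma_\alpha\xi^\alpha .
\]
The factor of $a$ has the normalization $(\exp(\theta_a)\xi_v+\xi_w)^{u_a}/u_a!$, so Theorem~\ref{thm:BH} applies. An integer vector $0\le h\le u$ contributes $\exp(\theta^\top h)$ to the monomial in which the exponent of $\xi_v$ is the balance of $h$ at $v$ plus $\sum_{a\text{ enters }v}u_a$. If $\alpha$ corresponds to the balances $b$, then $\mu(\X_{ij})=\gamma_{\alpha+e_i-e_j}/\gamma_\alpha$, and the claim follows.
\end{proof}

We also need the usual transformation of a unit capacity network into a bipartite graph $G_D$. One side of $G_D$ is $A$. The other consists of $d_i\coloneqq b_i+\operatorname{indeg}(i)$ copies of each node $i$. An arc is adjacent to all copies of its two ends. A perfect matching \emph{induces} the vector $f$ with $f_a=1$ if $a$ is matched to a copy of its tail, and $f_a=0$ otherwise. Counting the arcs matched to copies of $i$ gives the following.

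\begin{property}\label{prop:matching}
Every perfect matching of $G_D$ induces a flow, and every flow is induced by exactly $\prod_id_i!$ perfect matchings.
\end{property}

\subsection{Construction of the List}

A \emph{step} is an arc together with a direction of traversal, so there are $2m$ steps. For a walk $P$, let $\chi(P)\in\Z^A$ be its signed incidence vector. A step \emph{agrees} with a move $z$ if it traverses an arc with $z_a>0$ forwards or an arc with $z_a<0$ backwards.

\begin{definition}
The \emph{lasso} $W(z)$ of a move $z$ is the following walk. It starts with the agreeing step on the arc of smallest number in the support of $z$. On reaching a new node, it leaves that node by the agreeing step of smallest arc number. It stops as soon as it reaches a node for the second time. The cycle closed by the last step is denoted by $C(z)$.
\end{definition}

Flow conservation guarantees that the walk can always be continued. Prefixes are understood to be non-empty, and $W(z)$ is a prefix of itself. The lasso leaves each node at most once and hence uses each arc at most once. Therefore $C(z)\sqsubseteq z$, and $\chi(P)\sqsubseteq z$ for every prefix $P$. Furthermore,
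\begin{equation}\label{eq:determined}
\text{a prefix $P$ of a lasso is determined by $\chi(P)$,}
\end{equation}
because its first step lies on the arc of smallest number in the support of $\chi(P)$, and each further step is the only step of $P$ leaving the current node.

\begin{definition}
A set $Y\subseteq\X$ is \emph{$\LL$-free} if there are no $f,g\in Y$ and $C\in\LL$ with $C\sqsubseteq g-f$.
\end{definition}

\begin{theorem}\label{thm:free}
Let $\mu$ be as in \eqref{eq:mu} and $0<\eta\le1$. There is a list $\LL=-\LL$ of at most $16m^2n^8/\eta^8$ cycles such that every non-empty $\LL$-free set $Y\subseteq\X$ satisfies
\[
\mu(Y)\le\eta+\max_{f\in Y}\mu(f).
\]
\end{theorem}

\begin{proof}
Let $\delta\coloneqq(\eta/n)^4$. For a walk $P$, let $q(P)$ be the sum of $\mu(f)\mu(g)$ over all ordered pairs of distinct flows $f,g$ such that $P$ is a prefix of $W(g-f)$. Call $P$ \emph{heavy} if $q(P)\ge\delta$. Call it \emph{critical} if $0<q(P)<\delta$ and all its proper prefixes are heavy.

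\emph{The list.} Consider the heavy walks that are maximal with respect to the prefix order. No lasso has two of them as prefixes, so there are at most $1/\delta$. A critical walk is either a single step or extends a prefix of a maximal heavy walk by one step. In the second case the extended prefix is a simple path. Such prefixes of one walk end in distinct nodes, and thus have at most $2m$ extensions in total. Hence the number $K$ of critical walks satisfies
\[
K\le2m+2m/\delta\le4m/\delta .
\]
Let $\LL$ consist of the following cycles, each in both directions:
\begin{itemize}
\item[(i)] the cycle at the end of every heavy lasso;
\item[(ii)] for every unordered pair $\{P,P'\}$ of distinct critical walks with the same first node and the same last node, taken in one fixed order, the cycle $C(\chi(P)-\chi(P'))$.
\end{itemize}
In (ii), $\chi(P)-\chi(P')$ is a circulation, and it is non-zero by \eqref{eq:determined}. A heavy lasso is a maximal heavy walk, so
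\[
|\LL|\le2/\delta+K(K-1)\le16m^2/\delta^2=16m^2n^8/\eta^8 .
\]

\emph{Disjoint translates.} Let $Y$ be $\LL$-free, and let $\mathcal P_{ij}$ be the set of critical walks from $i$ to $j$. For $P\in\mathcal P_{ij}$ put
\[
Y_P^+\coloneqq(Y+\chi(P))\cap\X_{ij},\qquad Y_P^-\coloneqq(Y-\chi(P))\cap\X_{ji}.
\]
Suppose that $Y_P^+$ meets $Y_{P'}^+$, or that $Y_P^-$ meets $Y_{P'}^-$, for distinct $P,P'\in\mathcal P_{ij}$. Then $\chi(P)-\chi(P')$ and its negative are differences of two flows in $Y$. By (ii), this contradicts that $Y$ is $\LL$-free. Consequently,
\begin{equation}\label{eq:packing}
\sum_{P\in\mathcal P_{ij}}\mu(Y_P^+)\le\mu(\X_{ij}),\qquad
\sum_{P\in\mathcal P_{ij}}\mu(Y_P^-)\le\mu(\X_{ji}).
\end{equation}

\emph{Counting pairs.} Let $q_Y(P)$ be the part of the sum $q(P)$ with $f,g\in Y$. For $P\in\mathcal P_{ij}$, every pair counted in $q_Y(P)$ has $\chi(P)\sqsubseteq g-f$. By Property~\ref{prop:conformal}, it satisfies $f+\chi(P)\in Y_P^+$ and $g-\chi(P)\in Y_P^-$. Since $\mu(f)\mu(g)=\mu(f+\chi(P))\,\mu(g-\chi(P))$, we get $q_Y(P)\le\mu(Y_P^+)\mu(Y_P^-)$. We also have $q_Y(P)<\delta$. The geometric mean of these two bounds is
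\[
q_Y(P)\le\sqrt{\delta\,\mu(Y_P^+)\,\mu(Y_P^-)} .
\]
For distinct $f,g\in Y$ the lasso $W(g-f)$ is not heavy, by (i), so it has exactly one critical prefix. The Cauchy--Schwarz inequality, \eqref{eq:packing}, and Lemma~\ref{lem:logconcave} now give
\[
\sum_{\substack{f,g\in Y\\ f\ne g}}\mu(f)\mu(g)
=\sum_{i,j\in V}\sum_{P\in\mathcal P_{ij}}q_Y(P)
\le\sqrt\delta\sum_{i,j\in V}\sqrt{\mu(\X_{ij})\,\mu(\X_{ji})}
\le n^2\sqrt\delta=\eta^2 .
\]
With $\mu_0\coloneqq\max_{f\in Y}\mu(f)$, the left-hand side is at least $\mu(Y)(\mu(Y)-\mu_0)\ge(\mu(Y)-\mu_0)^2$. Hence $\mu(Y)-\mu_0\le\eta$.
\end{proof}

\subsection{Consequences for BMCIF}

\begin{theorem}\label{thm:uniform}
For every network and every $0<\eta\le1$ there is a list of at most $16m^2n^8/\eta^8$ cycles that has at most $\eta N$ traps for every cost vector.
\end{theorem}

\begin{proof}
Take the list of Theorem~\ref{thm:free} for $\theta=0$. Given $c$, let $Y$ consist of the traps and $f^*$. Suppose $C\sqsubseteq g-f$ with $f,g\in Y$ and $C\in\LL$. Then $C$ is available at $f$ and $-C\in\LL$ is available at $g$. One of the two is improving, a contradiction. So $Y$ is $\LL$-free, and $|Y|\le\eta N+1$.
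\end{proof}

Applied to a reduced network, this gives one list for both objectives, and thus for both directions along the face. Most flows may, however, map to a short part of the face. To cover the remaining parts, let $\mu_\beta$ be the distribution \eqref{eq:mu} for $\theta=-\beta c$, where $c=c^1$. As $\beta$ runs through $\R$, the expected outcome vector moves from one end of the face to the other.

\begin{theorem}\label{thm:sweep}
For every network, cost vector $c$, and $0<\eta\le1$ there is a list of $\mathcal O\bigl((1+\log N)\,m^2n^8/\eta^8\bigr)$ cycles whose traps have probability at most $\eta$ under $\mu_\beta$ for all $\beta\in\R$.
\end{theorem}

\begin{proof}
For $\beta\ge0$ let $Z(\beta)\coloneqq\sum_{f\in\X}\exp\bigl(-\beta(c(f)-c(f^*))\bigr)$. This function is continuous and non-increasing, with $Z(0)=N$ and $Z\ge1$. For an integer $r\ge0$, let $\beta_r$ be the smallest $\beta\ge0$ with $Z(\beta)\le N/2^r$, if there is one. This requires $r\le\log_2N$.

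Given $\beta\ge0$, let $r$ be maximal with $Z(\beta)\le N/2^r$. Then $\beta_r\le\beta$ and $Z(\beta)>Z(\beta_r)/2$, so $\mu_\beta(f)\le2\mu_{\beta_r}(f)$ for all flows $f$. Replacing $c$ by $-c$ handles $\beta\le0$. We obtain at most $2(1+\log_2N)$ distributions such that every $\mu_\beta$ is bounded by twice one of them.

For each of these distributions, take the list of Theorem~\ref{thm:free} with $\eta/2$ in place of $\eta$. Its traps form a free set, as in the previous proof. If there are traps, add an improving cycle available at one of maximum probability. The remaining traps have probability at most $\eta/2$. Enlarging a list creates no traps, so the union of all these lists has the required property.
\end{proof}

This bound is polynomial in the input size, since $\log N\le\sum_a\log(u_a-l_a+1)$. For unit capacities, the list of Theorem~\ref{thm:uniform} can also be found efficiently.

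\begin{theorem}\label{thm:algorithm}
For unit capacity networks there is a randomized algorithm, polynomial in $m$ and $1/\eta$, that outputs a list of cycles which, with probability at least $3/4$, has at most $\eta N$ traps for every cost vector.
\end{theorem}

\begin{proof}
Let $\delta=(\eta/n)^4$. Draw $\lceil\delta^{-1}\ln(8/\delta)\rceil$ independent pairs of independent uniform flows, and compute the lassos of the non-zero differences. A fixed maximal heavy walk is a prefix of none of them with probability at most $\delta/8$. So with probability at least $7/8$, every heavy walk is a prefix of a sampled lasso.

Let $\mathcal P$ consist of all single steps and all one-step extensions of prefixes of sampled lassos. Output, in both directions, the cycles of the sampled lassos and the cycles $C(\chi(P)-\chi(P'))$ for all $P,P'\in\mathcal P$ with the same first node, the same last node, and $\chi(P)\ne\chi(P')$. In the event above, $\mathcal P$ contains all critical walks and the output contains the list of Theorem~\ref{thm:free}.

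Perfect matchings of a bipartite graph can be sampled almost uniformly in polynomial time \citep{JSV04}. By Property~\ref{prop:matching} the same holds for flows. We choose the accuracy so that the total variation errors of all samples add up to at most $1/8$.
\end{proof}

\subsection{Popular Cycles and the Subset Sum Network}

\begin{theorem}\label{thm:popular}
If $N\ge2$, then some cycle is available at no fewer than $N/(2^{22}m^2n^8)$ flows.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:free} with $\theta=0$ and $\eta=1/4$ gives a list $\LL$ of at most $2^{20}m^2n^8$ cycles. The flows at which none of them is available form an $\LL$-free set, so there are at most $N/4+1\le3N/4$ such flows. The claim follows by averaging over $\LL$.
\end{proof}

The subset sum network of \citet[Theorem~3.11]{KS23} is a chain of pairs of parallel arcs. It has many flows because it contains arc-disjoint cycles that can be switched independently. For unit capacities, every network with many flows contains this structure.

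\begin{theorem}\label{thm:cube}
In a unit capacity network, let $\nu$ be the largest number of arc-disjoint cycles that are available at one flow. Then
\[
2^\nu\le N\le(2^{22}m^2n^8)^\nu .
\]
\end{theorem}

\begin{proof}
Any subset of a family of arc-disjoint available cycles can be added, which gives the first inequality. For the second, let $Q\coloneqq2^{22}m^2n^8$. While at least two flows remain, choose a cycle by Theorem~\ref{thm:popular}, and fix its forward arcs to $0$ and its backward arcs to $1$. This keeps exactly the flows at which the cycle is available, hence at least a $1/Q$-fraction. Later cycles avoid the fixed arcs. If a single flow is left after $r$ rounds, then $N\le Q^r$, and the $r$ chosen cycles are arc-disjoint and available at this flow in the original network. Thus $r\le\nu$.
\end{proof}

Hence $\nu=\Omega(\log N/\log m)$. The order is attained by one unit of flow through a chain of $\nu\le\sqrt m$ bundles of $m/\nu$ parallel arcs, where $N=(m/\nu)^\nu\ge m^{\nu/2}$. In the outcome space, suppose a face of a unit capacity instance has $N$ supported nondominated vectors, each attained by a single flow. Then it contains a translate of all subset sums of $\Omega(\log N/\log m)$ vectors, and these sums are distinct.

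The first inequality is a standard way to produce many solutions; see, e.g., \citet{EKKKN11}. A weaker form of the second follows from earlier work. A digraph without $\nu+1$ arc-disjoint directed cycles has a feedback arc set of size at most $t(\nu)$ for some function $t$ \citep{RRST96}, and a recent preprint gives a polynomial $t$ \citep{CILNS26}. A flow is determined by its values on a feedback arc set of its residual graph, so $N\le(2m+1)^{t(\nu)}$. But $t(\nu)=\Omega(\nu\log\nu)$, by an observation of Alon reported in \citet{RRST96}, so this estimate cannot give an exponent linear in $\nu$.

\section{An Exponential Lower Bound for All Supported Flows}\label{sec:lower}

We construct non-optimal flows $f^x$, indexed by bit vectors $x$, such that any improving move available at $f^x$ determines $x$. The construction follows the classical view of convex cost flows as currents in a resistor network \citep{Min60}. There is one wire for each bit $x_i$, held at potential $2x_i$. Small currents leak between the wires, so that every wire carries information about all bits. An improving move has to travel some distance along the wires, and a gadget forces it to record the parity of each current that it decreases.

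All arcs in this section have unit capacity. A \emph{link} from $v$ to $w$ is a subnetwork that meets the rest of the network only in $v$ and $w$ and whose inner nodes have balance zero. Its \emph{value} in a flow is the number of units it carries from $v$ to $w$.

\subsection{Parity Links}

\begin{definition}
A \emph{parity link} of capacity $U$ from $v$ to $w$ has inner nodes $v_r$ for $1-U\le r\le U$. It has an arc $(v,v_r)$ for every even $r$ and an arc $(v_r,w)$ for every odd $r$, in both cases of cost $|2r-1|$. Consecutive nodes $v_r,v_{r+1}$ are joined by a \emph{middle arc} of cost zero, directed from the even to the odd index.
\end{definition}

\begin{lemma}\label{lem:parity}
For each $h\in\{0,\dots,U\}$ there is a unique cheapest way to send $h$ units through a parity link. It uses the middle arc between $v_r$ and $v_{r+1}$ only if $r\equiv h+1\pmod2$.
\end{lemma}

\begin{proof}
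Exactly $h$ arcs leaving $v$ and $h$ arcs entering $w$ are used. The indices $r$ and $1-r$ have equal cost and opposite parity, so in each of the two groups the costs are $1,3,\dots,2U-1$. The $h$ cheapest arcs of both groups are those at $v_{1-h},\dots,v_h$. The middle arcs used with them must form a perfect matching of the path on these nodes. There is exactly one, with $r=1-h,3-h,\dots,h-1$.
\end{proof}

\subsection{The Network}

Let $k\ge3$ be odd, and put
\[
T\coloneqq2k^2,\qquad M\coloneqq6k^2,\qquad R_0\coloneqq8k^3,\qquad R_i\coloneqq9k^2\quad(1\le i\le k).
\]
The \emph{main nodes} are the pairs $(i,t)$ with \emph{wire} $i\in\{0,\dots,k\}$ and \emph{column} $t\in\{1,\dots,T+1\}$. Let $t_s\coloneqq2ks$. For $1\le s\le k$, \emph{block} $s$ consists of the $2k$ columns $t_{s-1}+1,\dots,t_s$. Each column $t\le T$ has a \emph{center} $\sigma(t)$. Within each block the centers are
\[
0,\,1,\,0,\,2,\,\dots,\,0,\,k .
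\]

The main nodes are joined by four types of links. Each arc has three preliminary costs $(p^1,p^2,p^3)$.
\begin{itemize}
\item For $1\le s\le k$, \emph{bypass} $s$ leads from $(0,t_{s-1}+1)$ to $(s,t_s+1)$. It consists of $M$ parallel arcs with costs $(1,0,0)$.
\item For $t\le T$ and $i\ne\sigma(t)$, \emph{rung} $(i,t)$ leads from $(\sigma(t),t)$ to $(i,t)$. It consists of two parallel arcs, the first with costs $(0,-1,0)$ and the second with costs $(0,1,0)$.
\item For $t\le T$ and all $i$, \emph{wire link} $(i,t)$ leads from $(i,t+1)$ to $(i,t)$. It is a parity link of capacity $2R_i$. Its costs are assigned to $p^3$, and $p^1=p^2=0$.
\item For $1\le i\le k$, \emph{drain} $i$ leads from $(i,T+1)$ to $(0,T+1)$. It consists of $2M$ parallel arcs. The $r$-th has costs $(0,0,r)$ if $r\le M$ and $(0,2,r)$ if $r>M$.
\end{itemize}
The wire links dominate the number of arcs, which is $m=\Theta(k^5)$. The cost vector is
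\[
c\coloneqq\Lambda^2p^1+\Lambda p^2+p^3,\qquad\text{where }\Lambda\coloneqq1+\sum_a\bigl(|p^2_a|+|p^3_a|\bigr).
\]
Its entries are bounded by a polynomial in $m$. Comparing two flows by $c$ is the same as comparing them lexicographically by $(p^1,p^2,p^3)$.

Let $B$ be the set of all $x\in\{0,1\}^k$ with an even number of ones, and set $x_0\coloneqq0$. For $x\in B$, consider the auxiliary assignment in which rung $(i,t)$ carries $x_{\sigma(t)}-x_i$ units, bypass $s$ carries $Mx_s$ units, and all other links carry nothing. Let $h_{i,t}(x)$ be the resulting net inflow into the nodes $(i,1),\dots,(i,t)$ together, with $h_{i,0}(x)=0$. The rungs contribute to the net inflow at $(i,t)$, for $t\le T$, the amount
\[
\rho_{i,t}(x)=\begin{cases}x_{\sigma(t)}-x_i&\text{if }i\ne\sigma(t),\\[2pt] \sum_{j=0}^k(x_j-x_i)&\text{if }i=\sigma(t).\end{cases}
\]

We define $f^x$ by the link values in Table~\ref{tab:values}. In a link of parallel arcs, $f^x$ uses the first arcs. In a wire link it uses the routing of Lemma~\ref{lem:parity}. Finally, $b$ is defined as the balance vector of $f^0$.

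\begin{table}[htb]\centering\small
\caption{The link values of $f^x$.}\label{tab:values}
\begin{tabular}{cccc}
\toprule
bypass $s$ & rung $(i,t)$ & wire link $(i,t)$ & drain $i$\\
\midrule
$Mx_s$ & $1+x_{\sigma(t)}-x_i$ & $R_i-h_{i,t}(x)$ & $M/2+h_{i,T+1}(x)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:flows}
Let $x\in B$.
\begin{itemize}
\item[(i)] $f^x$ is a flow, and the value of drain $i$ lies between $Mx_i$ and $Mx_i+M$.
\item[(ii)] If $t=t_{s-1}+2j$ with $1\le s,j\le k$, then $h_{i,t}(x)\equiv x_1+\dots+x_j\pmod2$ for every wire $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $|\rho_{i,t}|\le k$ if $i=\sigma(t)$, and $|\rho_{i,t}|\le1$ otherwise. A wire $i\ge1$ is the center once per block, so $\sum_t|\rho_{i,t}|\le k(3k-1)<M/2$. It meets only bypass $i$. Hence $|h_{i,t}|\le3M/2=R_i$ and $|h_{i,T+1}-Mx_i|<M/2$. For wire $0$ we get $|h_{0,t}|\le k(k^2+k)+kM\le R_0$. So all values in Table~\ref{tab:values} can be realized, and the drains have the stated values.

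The net inflow of $f^x-f^0$ at $(i,t)$ through rungs and bypasses is $h_{i,t}-h_{i,t-1}$. For $t\le T$, its net inflow through the wire links is $h_{i,t-1}-h_{i,t}$. For $t=T+1$ and $i\ge1$ the same expression is the net inflow through the wire link and the drain. Thus $f^x-f^0$ satisfies flow conservation at all nodes other than $(0,T+1)$, and therefore also there.

(ii) Since $\sum_jx_j$ and $k+1$ are even, $\rho_{i,\tau}\equiv x_{\sigma(\tau)}+x_i\pmod2$ holds in both cases of its definition. The bypasses contribute multiples of the even number $M$, and $t$ is even. Therefore
\[
h_{i,t}(x)\equiv\sum_{\tau\le t}x_{\sigma(\tau)}=(s-1)(x_1+\dots+x_k)+x_1+\dots+x_j\equiv x_1+\dots+x_j\pmod2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unique}
Let $x\in B$. If a flow $g\ne f^x$ agrees with $f^x$ on all bypass arcs, then $c(g)>c(f^x)$.
\end{lemma}

\begin{proof}
Clearly $p^1(g)=p^1(f^x)$. Give all main nodes of wire $i$, and all inner nodes of its wire links, the potential $\pi=2x_i$. For an arc $a=(v,w)$ let $\bar p_a\coloneqq p^2_a-\pi_v+\pi_w$. As $g-f^x$ is a circulation,
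\begin{equation}\label{eq:reduced}
p^2(g)-p^2(f^x)=\sum_a\bar p_a\,(g_a-f^x_a).
\end{equation}
The terms of bypass arcs vanish by assumption, and $\bar p_a=0$ in the wire links.

The two arcs of rung $(i,t)$ have the reduced costs $-1-2\Delta$ and $1-2\Delta$, where $\Delta=x_{\sigma(t)}-x_i$. Both are non-zero, and the $1+\Delta$ arcs used by $f^x$ are exactly those of negative reduced cost.

In drain $i$ the first $M$ arcs have reduced cost $-2x_i$ and the last $M$ have reduced cost $2-2x_i$. By Lemma~\ref{lem:flows}(i), $f^x$ uses all of the first $M$ arcs if $x_i=1$, and none of the last $M$ arcs if $x_i=0$.

Hence every term in \eqref{eq:reduced} is non-negative. If the sum is positive, we are done. Otherwise $g$ agrees with $f^x$ on all rung arcs. The differences of the link values then form a circulation on the main nodes that is supported on wire links and drains. These links form a spanning tree, so all link values of $g$ and $f^x$ coincide. In every wire link and every drain, $f^x$ is the unique routing of its value that minimizes $p^3$. Since $g\ne f^x$, we get $p^3(g)>p^3(f^x)$.
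\end{proof}

\subsection{The Size of Test Sets}

\begin{lemma}\label{lem:private}
A move $z$ with $c(z)\le0$ is available at $f^x$ for at most one $x\in B$.
\end{lemma}

\begin{proof}
Let $z$ be available at $f^x$ and $f^{x'}$. By Lemma~\ref{lem:unique}, $z$ is non-zero on some bypass arc. From $c(z)\le0$ we get $p^1(z)\le0$, so $z_a=-1$ for an arc $a$ of some bypass $s$. Then $x_s=1$, all arcs of this bypass are saturated by $f^x$, and the sum of $z$ over them is negative.

Fix $j\in\{1,\dots,k\}$ and let $t=t_{s-1}+2j$. Let $S$ consist of the main nodes in the columns $1,\dots,t$, the inner nodes of all wire links $(i,\tau)$ with $\tau<t$, and the inner nodes of odd index in the wire links $(0,t),\dots,(k,t)$. The arcs leaving $S$ are exactly those of bypass $s$. The arcs entering $S$ are exactly the middle arcs of the wire links $(0,t),\dots,(k,t)$. Since $z$ is a circulation, it equals $-1$ on a middle arc of some wire link $(i,t)$.

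Both $f^x$ and $f^{x'}$ must use this arc. By Lemma~\ref{lem:parity}, $h_{i,t}(x)\equiv h_{i,t}(x')\pmod2$. Lemma~\ref{lem:flows}(ii) turns this into
\[
x_1+\dots+x_j\equiv x'_1+\dots+x'_j\pmod2 .
\]
This holds for all $j$, so $x=x'$.
\end{proof}

\begin{theorem}\label{thm:lower}
For infinitely many $m$ there is a unit capacity network with $m$ arcs and integer costs $c$, bounded by a polynomial in $m$, for which every test set has $2^{\Omega(m^{1/5})}$ elements. The same bound holds for every list that offers an available move $z$ with $c(z)\le0$ at each flow of non-minimum cost.
\end{theorem}

\begin{proof}
For $x\in B\setminus\{0\}$ we have $p^1(f^x)>0=p^1(f^0)$, so $f^x$ does not have minimum cost. The list must offer a move of non-positive cost at each of these $2^{k-1}-1$ flows. By Lemma~\ref{lem:private} these moves are distinct, and $k=\Theta(m^{1/5})$.
\end{proof}

With the objectives $(c,-c)$ this is a BMCIF with a single maximal nondominated face, in which all flows are supported. It has only polynomially many supported nondominated vectors. So the size of a test set is not even bounded by a polynomial in the input and output size.

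The bound persists for the assignment problem, where a move is the difference of the incidence vectors of two distinct perfect matchings.

\begin{theorem}
For infinitely many $m$ there is a bipartite graph with $m$ nodes on each side and polynomially bounded costs for which every test set of the minimum cost perfect matching problem has $2^{\Omega(m^{1/5})}$ elements.
\end{theorem}

\begin{proof}
Take $G_D$ for the network above. The edge from arc number $a$ to the $r$-th copy of a node gets the cost $-ar$, plus $(m^3+1)c_a$ if the node is the tail of $a$. By the rearrangement inequality, among the perfect matchings inducing $f^x$ there is a unique cheapest one, $F^x$. The terms $-ar$ of a perfect matching sum to a number in $[-m^3,0]$. Hence $F^x$ is not optimal for $x\ne0$.

A move of matchings changes the induced flow by a vector $z$ that depends only on the move. Suppose the move is available at $F^x$ and has non-positive cost. Then $z\ne0$ by the choice of $F^x$, and $c(z)\le0$ because of the factor $m^3+1$. By Lemma~\ref{lem:private}, the move determines $x$.
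\end{proof}

\subsection{The Compact Formulation of the \texorpdfstring{$\varepsilon$}{epsilon}-Constraint Method}

The variables in the compact formulation of \citet[Section~4.4]{KS23} are the integer coefficients of the induced cycles. Its feasible solutions correspond to
\[
\X(\varepsilon)\coloneqq\{f\in\X\colon c^2(f)\le\varepsilon\},
\]
up to a shift of $\varepsilon$, and changes of the coefficients correspond to moves. A list $\LL$ \emph{connects} $\X(\varepsilon)$ if any two of its flows are joined by a sequence in $\X(\varepsilon)$ whose consecutive differences lie in $\LL\cup-\LL$. Although $m-n+1$ cycles generate all moves, exponentially many moves can be needed to connect this set.

\begin{theorem}
For the networks of Theorem~\ref{thm:lower} with $(c^1,c^2)=(-c,c)$, there is a value $\varepsilon$ such that every list connecting $\X(\varepsilon)$ has $2^{\Omega(m^{1/5})}$ elements.
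\end{theorem}

\begin{proof}
The function $c$ takes only polynomially many values on $\X$. So there is an $\varepsilon$ with $c(f^x)=\varepsilon$ for at least $2^k/\operatorname{poly}(m)$ vectors $x\in B\setminus\{0\}$. The set $\X(\varepsilon)$ contains these flows and $f^0$. Each of these flows $f^x$ thus needs a neighbor in $\X(\varepsilon)$, that is, an available move $z\in\LL\cup-\LL$ with $c(z)\le0$. By Lemma~\ref{lem:private} these moves are distinct.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On every nondominated face of a BMCIF, a fixed list of polynomially many cycles provides an improving step at almost every supported flow. The exceptional flows can require exponentially many further moves. Since $N\le2^m$ for unit capacities, Theorem~\ref{thm:lower} also shows that the dependence on $1/\eta$ in Theorem~\ref{thm:uniform} cannot be replaced by a polynomial in $\log(1/\eta)$.

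The positive result concerns single steps. A sequence of improving steps may still end in a trap, so the lists do not by themselves enumerate the supported nondominated vectors. The polynomial bounds have not been optimized, and no claim about practical performance is made.

Two questions remain open. First, does every network have a polynomial list that connects all of $\X$ when there is no side constraint? Second, does Theorem~\ref{thm:cube} remain true when $N$ counts distinct cost values and $\nu$ counts only cycles of non-zero cost, with $\nu+1$ in place of the lower bound $2^\nu$?

\end{document}
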